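\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\Gp}{\Gamma_{\mathrm{pas}}}

\begin{document}
\title{\Large\bf Off-Policy Reinforcement Learning with Lifelong Safety Guarantees\\ at the Optimal Almost Sure Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study constrained reinforcement learning with smoothly parameterized policies when every policy used during an infinite run must satisfy the constraints. We apply the Robust Safe Gradient Flow of Mestres, Marzabal, and Cort\'es to upper confidence bounds built from all past episodes. The resulting algorithm collects one episode per iteration and, from a safe initial policy, stays safe forever with any prescribed probability. Under the Mangasarian--Fromovitz condition, the KKT residual of its last iterate is almost surely $O(r_n)$ after $n$ episodes, where $r_n=\sqrt{2\log\log n/n}$. We then determine the best constant. At a regular limit point, the upper limit of the optimality gap divided by $r_n$ is at most an explicit number $\Gamma^*$, which combines the Lagrange multipliers with the covariance of the constraint estimates under the most informative mixture of safe policies. For almost every perturbation of any given environment, no learner that is eventually safe and converges to the same local minimizer does better. We also find the optimal constant for learners that execute only their current iterate, and show that it can exceed $\Gamma^*$ by an arbitrarily large factor.
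\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent improves its policy by running it and observing the outcome. On a physical system, the constraints of the task apply to each policy that is tried, including those that are later discarded. An algorithm that respects them at every iteration is called anytime. Since the constraints are known only through random episodes, such an algorithm has to keep a margin from the boundary of the feasible set, and the margin costs reward. This paper determines how fast that cost can vanish when safety must hold over an infinite run.

\subsubsection*{Literature Review}
Our starting point is the RSGF-RL algorithm of Mestres, Marzabal, and Cort\'es~\cite{MMC}. It discretizes the Robust Safe Gradient Flow (RSGF), a variant of the flow in~\cite{AC} whose Euler steps are those of the moving balls method~\cite{AST}. With $q$ constraints and large enough batches, $m$ consecutive updates are safe with probability $1-2qm\delta$~\cite[Cor.~VI.6]{MMC}. The main convergence result~\cite[Thm.~VI.7]{MMC} gives almost sure convergence to the set of Karush--Kuhn--Tucker (KKT) points, without a rate. It assumes a constant-rank condition, that every estimated subproblem is feasible, and that the error in the update direction vanishes almost surely. A further result bounds the best iterate in expectation, down to a noise floor~\cite[Thm.~VI.9]{MMC}. In the recent extension~\cite{M26}, a subsequence of the iterates satisfies the KKT conditions up to a tolerance set by the batch size and the estimator bias.

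Other methods with feasible iterates have sample bounds for a target accuracy $\epsilon$. For nonconvex problems, log barriers need $\tilde O(\epsilon^{-7})$ samples~\cite{UAKK}, and a primal-dual method for one constraint needs $\tilde O(\epsilon^{-6})$~\cite{UL}. The bound $\tilde O(\epsilon^{-6})$ also holds for near-optimal policies under Fisher nondegeneracy~\cite{NK}. Variance reduction gives $O(\epsilon^{-3})$ when the iterates need not be feasible~\cite{CSWX,PPMHR}. In tabular problems, regret $\tilde O(\sqrt n)$ is compatible with zero violation~\cite{LZKKT}, and order $\sqrt n$ is necessary~\cite{SCMG,ZS}. These results do not identify the logarithmic factor or the constant in the rate.

We use several known statistical ideas. Constraint tightening is standard in sample average approximation~\cite{OT}. Our margins are confidence sequences~\cite{Rob,HRMS}, which have been used for off-policy evaluation in~\cite{KMR}. The estimator is the doubly robust one of Jiang and Li~\cite{JL} with the mixture weights of~\cite{VG}. Safe data collection for evaluating a fixed tabular policy is studied in~\cite{MHN}. The iterated-logarithm cost of time-uniform inference goes back to Farrell~\cite{Far}, and was extended, up to constant factors and for independent data, in~\cite{DH,ARR}. Our lower bound accumulates errors over geometric scales as those works do, and averages over the environment as in Le Cam's treatment of superefficiency~\cite{LC}.

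\subsubsection*{Statement of Contributions}
Let $r_n=\sqrt{2\log\log n/n}$.
\begin{enumerate}
\item We introduce Confident RSGF-RL, which collects one episode per iteration and reuses all of them. With probability $1-\delta$, it never leaves the feasible set once it is inside (Theorem~\ref{th:safety}).
\item We prove that its last iterate has KKT residual $O(r_n)$ almost surely, and that $O(\epsilon^{-2}(\log\frac1\delta+\log\log\frac1\epsilon))$ episodes give residual $\epsilon$ from then on with probability $1-\delta$ (Theorem~\ref{th:conv}). None of the three hypotheses of~\cite[Thm.~VI.7]{MMC} listed above is needed.
\item At a regular limit $\theta^*$ with multiplier $u^*$, we prove that the objective $V_0$ satisfies, almost surely,
\[
\limsup_{n\to\infty}\frac{V_0(\theta_n)-V_0(\theta^*)}{r_n}\le\Gamma^*
=\min_{\mu}\Big\{\sum_{j=1}^q u_j^*\sqrt{\Sigma_{jj}(\theta^*,\mu)}+\sqrt{u^{*\top}\Sigma(\theta^*,\mu)\,u^*}\Big\}.
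\]
Here $\mu$ ranges over mixtures of safe policies and $\Sigma$ is an explicit covariance matrix (Theorem~\ref{th:rate}).
\item We prove the reverse inequality at local minimizers, for every eventually safe learner and almost every environment (Theorem~\ref{th:lower}). We also obtain matching bounds for learners that execute only their iterate.
\end{enumerate}
The constants in (ii) involve a bound on the importance weights, which is exponential in the horizon, as in~\cite{MMC}. The black-box results cited above do not use such a bound, so (ii) does not improve them in their own oracle models. The constant $\Gamma^*$ does not involve that bound, the number of parameters, or $\delta$. The lower bound allows the transitions to depend on the history; Remark~\ref{rem:scope} explains what it says about Markov models.

\section{Preliminaries}

\emph{Notation:} We write $[q]=\{1,\dots,q\}$ and $[x]_+=\max\{x,0\}$. Norms are Euclidean unless indicated. A set $A$ of positive integers has \emph{density zero} if $|A\cap[k]|/k\to0$. The letter $K$ denotes positive constants that may change from line to line. They may depend on the problem and the step parameters, but not on $n$ or $\delta$. The probabilistic facts we use are collected in the Appendix.

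\subsubsection*{Constrained Decision Processes}
States and actions lie in standard Borel spaces. An episode is $\tau=(s_0,a_0,\dots,a_T,s_{T+1})$, its history at time $t$ is $\tau_t=(s_0,a_0,\dots,s_t)$, and $H=T+1$. A \emph{model} consists of functions $R_0,\dots,R_q$ of $(s,a,s')$ and kernels $s_{t+1}\sim P_t(\cdot|\tau_t,a_t)$ for $-1\le t\le T$, where $P_{-1}$ is the initial distribution. It is \emph{Markov} if $P_t$ depends only on $(t,s_t,a_t)$. The processes of~\cite{MMC} are Markov models. Conversely, any model is such a process once the history is taken as the state.

\subsubsection*{Constraint Qualifications}
Let $V_0,\dots,V_{q+1}$ be continuously differentiable, and consider minimizing $V_0$ over $\Cc=\{\theta:V_j(\theta)\le0,\ j\in[q+1]\}$. For $u\in\mathbb R^{q+1}_{\ge0}$, set
\[
\res(\theta,u)=\Big\|\nabla V_0(\theta)+\sum_{j=1}^{q+1}u_j\nabla V_j(\theta)\Big\|+\sum_{j=1}^{q+1}u_j|V_j(\theta)|.
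\]
A point $\theta^*\in\Cc$ is a \emph{KKT point} if $\res(\theta^*,u^*)=0$ for some $u^*\ge0$. The Mangasarian--Fromovitz condition (MFCQ) holds at a point if some direction strictly decreases all active constraints. The linear independence condition (LICQ) holds if their gradients are independent, in which case $u^*$ is unique.

We call a KKT point \emph{regular} if LICQ holds and $\Phi(\theta,y)=V_0(\theta)+\sum_jy_j^2V_j(\theta)$ satisfies, for some $\kappa\in(0,1)$,
\begin{equation}\label{eq:loj}
|\Phi(\theta,y)-V_0(\theta^*)|^\kappa\le K\|\nabla\Phi(\theta,y)\|\quad\text{near }(\theta^*,\sqrt{u^*}).
\end{equation}
For $C^2$ functions, strict complementarity and the second-order sufficient condition give~\eqref{eq:loj} with $\kappa=1/2$, because the Hessian of $\Phi$ is then nonsingular. For real analytic functions, \eqref{eq:loj} always holds, by the \L ojasiewicz gradient inequality~\cite{Loj}.

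\section{Problem Statement}

Policies are positive densities $\pi_\theta(a|s)$, $\theta\in\mathbb R^d$, with respect to a fixed measure on actions. Given $\gamma\in(0,1)$, let
\[
G_0=-\sum_{t=0}^T\gamma^tR_0(s_t,a_t,s_{t+1}),\qquad G_j=\sum_{t=0}^T\gamma^tR_j(s_t,a_t,s_{t+1}),\quad j\in[q],
\]
and $V_j(\theta)=\E_\theta[G_j]$. We write $G=(G_1,\dots,G_q)$ and $V=(V_1,\dots,V_q)$. Following~\cite{MMC}, we add the known constraint $V_{q+1}(\theta)=\|\theta\|^2-C\le0$, which defines a ball $\Theta$. The task is to minimize $V_0$ over $\Cc\subset\Theta$, and a parameter is \emph{safe} if it lies in $\Cc$.

\begin{assumption}[Bounded rewards and smooth policies]\label{as:smooth}
There are known $B,\tilde B,L>0$ such that $\sum_{t=0}^T\gamma^t\sup|R_j|\le B$ for all $j$ and, for all $a,s$, the gradient of $\theta\mapsto\log\pi_\theta(a|s)$ has norm at most $\tilde B$ and is $L$-Lipschitz.
\end{assumption}

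The first $n_0\ge0$ episodes are offline data, generated independently by known policies $\zeta_1,\dots,\zeta_{n_0}$. A \emph{learner} chooses an iterate $\theta_n\in\Theta$ from the episodes $\tau^1,\dots,\tau^{n-1}$ and its own randomness. For $n>n_0$ it also chooses a parameter $\theta_n'\in\Theta$, which is executed to generate $\tau^n$. The learner is \emph{passive} if $\theta'_n=\theta_n$. Passive learners, such as RSGF-RL, may still reuse old episodes. We write $\mathcal F_n$ for the information available after episode $n$.

\begin{problem}\label{pr:main}
Find a learner whose iterates and executed parameters are all safe with probability $1-\delta$, and whose iterates converge almost surely to the KKT set as fast as possible.
\end{problem}

The answer involves mixtures of policies. A \emph{design} is a probability measure $\mu$ on $\Theta$. Running it means drawing a parameter from $\mu$ and using it for one episode, and $\E_\mu$ is the corresponding expectation. We identify a point with the design concentrated on it. Designs form a compact space in the Wasserstein-1 metric. Put
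\[
p_t(\theta)=\prod_{k=0}^t\pi_\theta(a_k|s_k),\qquad p_t(\mu)=\int p_t(\theta)\,d\mu(\theta),\qquad w_t=w_t(\theta,\mu)=\frac{p_t(\theta)}{p_t(\mu)},
\]
with $p_{-1}=w_{-1}=1$. Then $\E_\mu[w_tg(\tau_{t+1})]=\E_\theta[g(\tau_{t+1})]$ for bounded $g$. By Assumption~\ref{as:smooth}, $|\log w_t|\le2H\tilde B\sqrt C$, and $w_t$ is Lipschitz in $(\theta,\mu)$ uniformly in the episode.

For fixed $\theta$, let $Q(\tau_t,a_t)=\E_\theta[G|\tau_t,a_t]$, with $Q(\tau_{-1},a_{-1})=V(\theta)$. Define
\begin{equation}\label{eq:Sigma}
\Psi_t=\E_\theta[G|\tau_{t+1}]-Q(\tau_t,a_t),\qquad\Sigma(\theta,\mu)=\sum_{t=-1}^T\E_\theta\big[w_t\Psi_t\Psi_t^\top\big].
\end{equation}
For $u\ge0$ and a positive semidefinite $q\times q$ matrix $J$, let
\begin{equation}\label{eq:Gamma}
\Gamma(u,J)=\sum_{j=1}^qu_j\sqrt{J_{jj}}+\sqrt{u^\top Ju}.
\end{equation}
A multiplier vector paired with $J$, or with a vector in $\mathbb R^q$, is understood without its last entry. At a KKT point $\theta^*$ satisfying LICQ, set
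\begin{equation}\label{eq:constants}
\Gamma^*=\min_{\mu:\,\mu(\Cc)=1}\Gamma\big(u^*,\Sigma(\theta^*,\mu)\big),\qquad\Gp=\Gamma\big(u^*,\Sigma(\theta^*,\theta^*)\big).
\end{equation}
Since $\Sigma_{jj}(\theta^*,\theta^*)\le\operatorname{Var}_{\theta^*}(G_j)$, we have $\Gamma^*\le\Gp\le2B\|u^*\|_1$. Both constants are positive as soon as the $j$-th entry of some $\Psi_t$ is not almost surely zero, for a $j\in[q]$ with $u_j^*>0$.

\section{The Robust Safe Gradient Flow on Surrogate Problems}\label{sec:flow}

This section is deterministic. Let $F_0,\dots,F_q$ have $\bar L$-Lipschitz gradients on $\Theta$, with $\bar L\ge2$, and let $F_{q+1}=V_{q+1}$. Fix $\alpha,\beta>0$ and $0<h\le\min\{1/\alpha,\beta/\bar L,1/\bar L\}$. Starting from $z_0\in\Theta$, the discretized RSGF~\cite{MMC} is $z_{i+1}=z_i+h\xi_i$, where
\begin{equation}\label{eq:qcqp}
\xi_i=\arg\min_\xi\ \tfrac12\|\xi+\nabla F_0(z_i)\|^2\quad\text{s.t.}\quad\alpha F_j(z_i)+\nabla F_j(z_i)^\top\xi+\tfrac\beta2\|\xi\|^2\le0,\ \ j\in[q+1].
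\end{equation}
Let $u^{(i)}$ be the multiplier vector of least norm, and put
\[
E_i=\max_{j\in[q+1]}[F_j(z_i)]_+,\qquad\Delta_i=-\nabla F_0(z_i)^\top\xi_i,\qquad D_i=\|\xi_i\|^2+\alpha\sum_ju^{(i)}_j|F_j(z_i)|.
\]

\subsection{Invariance and Descent}

\begin{lemma}[Properties of the iteration]\label{lem:flow}
As long as~\eqref{eq:qcqp} is feasible, $z_{i+1}\in\Theta$ and $E_{i+1}\le(1-\alpha h)E_i$. If moreover multipliers exist and $\|u^{(i)}\|_1\le\bar u$, then
\begin{enumerate}
\item $\|\nabla F_0(z_i)+\sum_ju^{(i)}_j\nabla F_j(z_i)\|\le(1+\beta\bar u)\sqrt{D_i}$;
\item $D_i-2\alpha\bar uE_i\le\Delta_i\le(1+\beta\bar u)D_i$;
\item $\frac h2\sum_{i<m}D_i\le F_0(z_0)-F_0(z_m)+2\bar uE_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\bar Lh\le\beta$, the descent lemma and the $j$-th constraint give $F_j(z_{i+1})\le(1-\alpha h)F_j(z_i)$. We use this first for the quadratic $F_{q+1}$, which shows that the step stays in $\Theta$, and then for $j\in[q]$.

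Dropping the index $i$, stationarity in~\eqref{eq:qcqp} reads $\nabla F_0+\sum_ju_j\nabla F_j=-(1+\beta\|u\|_1)\xi$, which gives (i). Multiplying by $\xi$ and using complementarity,
\[
\Delta=(1+\tfrac\beta2\|u\|_1)\|\xi\|^2-\alpha\sum_ju_jF_j.
\]
This gives (ii), because $-F_j=|F_j|-2[F_j]_+$. Finally, $\bar Lh\le1$ and (ii) yield
\[
F_0(z_{i+1})\le F_0(z_i)-h\Delta_i+\tfrac h2\|\xi_i\|^2\le F_0(z_i)-\tfrac h2D_i+2\alpha h\bar uE_i.
\]
Summing and using $\alpha h\sum_iE_i\le E_0$ proves (iii).
\end{proof}

\subsection{Feasibility and Finite Termination}

Let $\bar v=\max_{j\in[q]}[V_j(\theta_1)]_+$ be the violation of the initial policy.

\begin{assumption}[Constraint qualification]\label{as:cq}
For each $\theta\in\Theta$ with $\max_{j\in[q]}V_j(\theta)\le\bar v$, some $\xi$ satisfies $\alpha V_j(\theta)+\nabla V_j(\theta)^\top\xi+\frac\beta2\|\xi\|^2<0$ for all $j\in[q+1]$.
\end{assumption}

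At a point of $\Cc$ this condition is equivalent to MFCQ, as one sees by scaling $\xi$. Hence, if $\theta_1$ is safe, Assumption~\ref{as:cq} is just MFCQ on $\Cc$. In general it follows from the hypotheses of~\cite[Thm.~VI.7]{MMC}, taking for $\beta$ the minimum over $\Theta$ of the function used there.

\begin{proposition}[Finite termination]\label{prop:term}
Let Assumptions~\ref{as:smooth} and~\ref{as:cq} hold and fix $K_1>0$. There are $\epsilon_*,\bar u,K>0$ with the following property. Suppose that $0<\epsilon\le\epsilon_*$, that $|F_j-V_j|$ and $\|\nabla F_j-\nabla V_j\|$ are at most $K_1\epsilon$ on $\Theta$ for $0\le j\le q$, and that $\max_{j\in[q]}V_j(z_0)\le\bar v+K_1\epsilon$. Then~\eqref{eq:qcqp} is feasible at every step, $\|u^{(i)}\|_1\le\bar u$, and
\begin{equation}\label{eq:resD}
\res(z_i,u^{(i)})\le K(\sqrt{D_i}+D_i+\epsilon).
\end{equation}
Moreover, the test
\begin{equation}\label{eq:stop}
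E_i\le\epsilon^2\quad\text{and}\quad\Delta_i\le\epsilon^2
\end{equation}
is met for some $i\le K\epsilon^{-2}$, and it implies $D_i\le K\epsilon^2$.
\end{proposition}
\begin{proof}
By continuity and compactness, there are $\varrho,\varsigma,\bar\xi>0$ such that, at every $\theta\in\Theta$ with $\max_{j\in[q]}V_j(\theta)\le\bar v+\varrho$, some $\xi$ with $\|\xi\|\le\bar\xi$ makes all expressions in Assumption~\ref{as:cq} at most $-2\varsigma$. Take $\epsilon_*\le1/2$ with $3K_1\epsilon_*\le\varrho$ and $K_1\epsilon_*(\alpha+\bar\xi)\le\varsigma$.

If the steps before $i$ are defined, Lemma~\ref{lem:flow} gives $V_j(z_i)\le E_0+K_1\epsilon\le\bar v+3K_1\epsilon$. So~\eqref{eq:qcqp} has a point $\xi$ of norm at most $\bar\xi$ at which all its constraints are at most $-\varsigma$. It is therefore feasible and has multipliers. Its optimal value is nonnegative and is at most its Lagrangian at $\xi$. Thus $\varsigma\|u^{(i)}\|_1\le\frac12(\bar\xi+\|\nabla F_0(z_i)\|)^2$, which defines $\bar u$. Now~\eqref{eq:resD} follows from Lemma~\ref{lem:flow}(i) and the definition of $D_i$.

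We have $E_i\le\epsilon^2$ for all $i\ge K\log(1/\epsilon)$. By Lemma~\ref{lem:flow}(ii)--(iii), at most $K\epsilon^{-2}$ indices have $\Delta_i>\epsilon^2$. Hence~\eqref{eq:stop} is met in time, and Lemma~\ref{lem:flow}(ii) bounds $D_i$.
\end{proof}

\section{Confident RSGF-Based Reinforcement Learning}

\subsubsection*{Episodic data}
For $n>n_0$, the algorithm generates $\tau^n$ by running a design $\mu_n$. Let $p_T^n$ be $p_T(\mu_n)$ evaluated on $\tau^n$ in that case, and $\prod_t\zeta_n(a_t|s_t)$ for $n\le n_0$. Put $w^n(\theta)=p_T(\theta)/p_T^n$.

\begin{assumption}[Offline data]\label{as:off}
The policies $\zeta_n$ are positive, and there is a known $\bar w\ge\exp(2H\tilde B\sqrt C)$ with $w^n(\theta)\le\bar w$ for $n\le n_0$ and $\theta\in\Theta$.
\end{assumption}

This is no restriction if there are no offline data. The lower bound $\nu$ on action probabilities assumed in~\cite{MMC} bounds the offline weights by $\nu^{-H}$. We set
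\[
K_0=1+\bar wB(1+2H+H\tilde B+H^2\tilde B^2+HL),\qquad\bar L=K_0+1.
\]

\subsubsection*{Estimates of the value functions}
For $0\le j\le q$, let
\[
\widehat V_{j,n}(\theta)=\frac1n\sum_{i=1}^nw^i(\theta)G_j(\tau^i).
\]
Its gradient is $K_0$-Lipschitz on $\Theta$. A \emph{critic} is a measurable function $f(\tau_t,a_t)$ with values in $[-B,B]^q$. With $w_t=w_t(\theta,\mu)$, define
\[
c(\theta,\mu,f)=\sum_{t=0}^T\Big(w_tf(\tau_t,a_t)-w_{t-1}\int f(\tau_t,a)\,\pi_\theta(da|s_t)\Big),\qquad X(\theta,\mu,f)=w_TG-c(\theta,\mu,f).
\]
The iterate depends on the episodes that are reused to evaluate it, so concentration at a fixed parameter does not apply to it. We therefore measure the noise at parameters that are fixed in advance. Let $b=b(n)=\lfloor\log_2n\rfloor$ and define the \emph{anchors} $\vartheta_b=\theta_{2^b}$. Given a critic $f_n$, let $c_n$ be $c(\vartheta_b,\mu_n,f_n)$ evaluated on $\tau^n$, with $c_n=0$ for $n\le n_0$, and put
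\[
X_n=w^n(\vartheta_b)G(\tau^n)-c_n,\qquad v_{j,n}=\frac1n\sum_{i=1}^nX_{j,i}^2.
\]
Note that $|X_{j,n}|\le K_0$.

\subsubsection*{Upper confidence bounds}
For $\delta\in(0,1)$ and integers $m\ge1$, let
\begin{align*}
x_b&=\log\frac{8(q+1)(b+1)(b+2)}\delta,&\epsilon_n&=4K_0(1+2\sqrt C)\sqrt{\frac{6d+x_b}n},\\
\ell_m&=\log\frac{6q(m+1)\log^2(m+1)}\delta,&\lambda_m&=\frac1{2K_0}\exp\Big(-\frac m{\log(m+2)}\Big).
\end{align*}
The sequence $n\epsilon_n^2$ is nondecreasing, and $\epsilon_n/r_n$ has a finite positive limit. Define
\begin{align}
\Omega_n(v)&=\min_{m\ge1}\Big\{\frac{\ell_m}{n\lambda_m}+\frac{\lambda_m}2v+\lambda_m^2K_0^3\Big\},\notag\\
\rho_n(\theta)&=\epsilon_n\Big(\sqrt{\|\theta-\vartheta_b\|^2+\epsilon_n^2}+\epsilon_n+\sum_{k=1}^b2^{(k-b)/2}\|\vartheta_k-\vartheta_{k-1}\|\Big),\notag\\
U_{j,n}(\theta)&=\widehat V_{j,n}(\theta)-\frac1n\sum_{i=1}^nc_{j,i}+\Omega_n(v_{j,n})+\rho_n(\theta),\qquad j\in[q].\label{eq:U}
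\end{align}
The gradient of $\rho_n$ has norm at most $\epsilon_n$ and is $1$-Lipschitz, so $\nabla U_{j,n}$ is $\bar L$-Lipschitz. The term $\Omega_n$ will determine the rate. The term $\rho_n$ carries the large constants, but becomes negligible when the iterates converge.

We call $(\mu_n,f_n)$ \emph{admissible} if it is determined by $\mathcal F_{n-1}$, $\mu_n$ is finitely supported, and each atom either equals $\theta_n$ or, for $n\ge2$, satisfies $U_{j,n-1}\le0$ for all $j\in[q]$. The simplest choice is $\mu_n=\theta_n$ and $f_n=0$.

\begin{algorithm}[htb]
\caption{Confident RSGF-RL}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: $\alpha,\beta,h,\delta$, $\theta_1\in\Theta$, and $u^1=0$
\For{$n=1,2,\dots$}
\State If $n\le n_0$, read $\tau^n$. Otherwise choose an admissible $(\mu_n,f_n)$, draw $\theta_n'\sim\mu_n$, and generate $\tau^n$
\State Set $F_0=\widehat V_{0,n}$, $F_j=U_{j,n}+\epsilon_n^2$ for $j\in[q]$, and $z_0=\theta_n$
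\State Iterate~\eqref{eq:qcqp} until it is infeasible, or~\eqref{eq:stop} holds with $\epsilon=\epsilon_n$, or $i>\epsilon_n^{-3}$
\If{\eqref{eq:stop} holds at $z_i$}
\State $\theta_{n+1}=z_i$ and $u^{n+1}=u^{(i)}$ (zero if there is no multiplier)
\Else
\State $u^{n+1}=0$; \ $\theta_{n+1}=\theta_n$ if $\max_{j\in[q]}\widehat V_{j,n}(\theta_n)\le\epsilon_n$, and $\theta_{n+1}=\theta_1$ otherwise
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The inner loop of Algorithm~\ref{alg} uses no new episodes. When it succeeds, \eqref{eq:stop} gives $U_{j,n}(\theta_{n+1})\le0$ for all $j\in[q]$.

\subsubsection*{Selection of the design and the critic}
Safety and convergence will hold for all admissible choices. The optimal constant requires a specific one. Let $f^1,f^2,\dots$ be a dense list of critics in the sense of Lemma~\ref{lem:facts}(v). Let $\mu^1,\mu^2,\dots$ list the finitely supported designs with rational atoms and weights. Define
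\[
J(\theta,\mu,f)=\E_\mu[XX^\top],\qquad\widehat J_n(\theta,\mu,f)=\frac1n\sum_{i<n}\Big[\frac{p_T(\mu)}{p_T^i}XX^\top\Big](\tau^i),\qquad X=X(\theta,\mu,f).
\]
The \emph{exploratory rule} chooses
\begin{equation}\label{eq:rule}
(\mu_n,f_n)\in\arg\min\ \Gamma\big(u^n,\widehat J_n(\vartheta_b,\mu,f)\big)
\end{equation}
among the admissible pairs with $\mu\in\{\theta_n,\mu^1,\dots,\mu^n\}$ and $f\in\{f^1,\dots,f^n\}$, breaking ties by order. The \emph{passive rule} is the same with $\mu=\theta_n$ only.

\section{Anytime Safety and Convergence Guarantees}

Assumptions~\ref{as:smooth} and~\ref{as:off} are in force in Sections~\ref{sec:stat}--\ref{sec:conv}.

\subsection{Statistical Properties of the Estimates}\label{sec:stat}

We begin with the moments of a single doubly robust sample. Part (i) is the computation of~\cite{JL}, written for mixtures.

\begin{lemma}[Second moments]\label{lem:moment}
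\begin{enumerate}
\item We have $\E_\mu[c(\theta,\mu,f)]=0$ and, with $\tilde c=c(\theta,\mu,Q-f)$,
\[
J(\theta,\mu,f)=V(\theta)V(\theta)^\top+\Sigma(\theta,\mu)+\E_\mu[\tilde c\tilde c^\top].
\]
\item Almost surely, $\sup_{\theta,\mu}\max_{l\le n}\|\widehat J_n(\theta,\mu,f^l)-J(\theta,\mu,f^l)\|\to0$.
\item Each of the $q+1$ terms of $\Gamma(u^*,\Sigma(\theta^*,\mu))$ in~\eqref{eq:Gamma} takes the same value at all minimizers $\mu$ in~\eqref{eq:constants}.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): Under $\mu$, the action $a_t$ has density $p_t(\mu)/p_{t-1}(\mu)$ given $\tau_t$. So the $t$-th summand of $c$ has mean zero given $\tau_t$. Telescoping gives $X=V(\theta)+\sum_{t=-1}^Tw_t\Psi_t+\tilde c$, and $w_t\Psi_t$ has mean zero given $(\tau_t,a_t)$. All these summands are martingale differences when $s_0,a_0,s_1,\dots$ are revealed one at a time, so they are uncorrelated. Finally, $\E_\mu[w_t^2\Psi_t\Psi_t^\top]=\E_\theta[w_t\Psi_t\Psi_t^\top]$.

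(ii): The summands of $\widehat J_n$ have conditional mean $J$. They are bounded and Lipschitz in $(\theta,\mu)$, uniformly in the critic and the episode. By compactness it suffices to treat finitely many pairs $(\theta,\mu)$. For each pair, Lemma~\ref{lem:facts}(i) and a union bound over $l\le n$ bound the probability of a fixed deviation by $O(ne^{-n/K})$, which is summable.

(iii): Fix $y\in\mathbb R^q$, write $\sigma(\mu)^2=y^\top\Sigma(\theta^*,\mu)y$, and let $\bar\mu=(\mu+\mu')/2$. Since $p_t(\bar\mu)\ge\sqrt{p_t(\mu)p_t(\mu')}$, the Cauchy--Schwarz inequality in~\eqref{eq:Sigma} gives $\sigma(\bar\mu)^2\le\sigma(\mu)\sigma(\mu')$. Hence $\sigma(\bar\mu)\le(\sigma(\mu)+\sigma(\mu'))/2$, strictly unless $\sigma(\mu)=\sigma(\mu')$. Every term of $\Gamma$ has this form. If two minimizers differed in one term, their midpoint would have a smaller value.
\end{proof}

The next lemma is an instance of the stitching construction of confidence sequences~\cite{Rob,HRMS}.

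\begin{lemma}[Time-uniform margin]\label{lem:margin}
Let $Y_n$ be real, adapted to $\mathcal F_n$, and satisfy $|Y_n|\le K_0$. Put $N_n=\sum_{i\le n}(Y_i-\E[Y_i|\mathcal F_{i-1}])$ and $v_n=\frac1n\sum_{i\le n}Y_i^2$.
\begin{enumerate}
\item $\Omega_n(v_n)\le K\epsilon_n$ whenever $\epsilon_n\le1$, and $\limsup\Omega_n(v_n)/r_n\le\limsup\sqrt{v_n}$.
\item The inequality $-N_n/n\le\Omega_n(v_n)$ holds for all $n$ with probability at least $1-\delta/(2q)$, and for all large $n$ almost surely.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): The sequence $\lambda_m$ decreases to zero, with $\lambda_{m+1}/\lambda_m\ge1/e$ and $\lambda_{m+1}/\lambda_m\to1$. Let $m$ be the first index with $\lambda_m\le\epsilon_n\le1$. Then $\lambda_m\ge\epsilon_n/K$. Since $\epsilon_n\ge n^{-1/2}$, we have $m\le K(b+1)^2$, so $\ell_m\le Kx_b\le Kn\epsilon_n^2$. This gives the first claim.

Next fix $s>0$ and let $m$ be the first index with $\lambda_m\le r_n/s$. Then $\lambda_m\sim r_n/s$ and $m/\log m\sim\frac12\log n$, so $\ell_m\sim\log\log n=nr_n^2/2$. Hence $\Omega_n(v_n)/r_n\le s/2+v_n/(2s)+o(1)$. Take the upper limit and minimize over $s$.

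(ii): For $|y|\le1/2$ we have $\exp(y-y^2/2-|y|^3)\le1+y$. Applying this to $y=-\lambda_mY_n$ and using $1+x\le e^x$ shows that
\[
\exp\big(-\lambda_mN_n-\tfrac12\lambda_m^2nv_n-n\lambda_m^3K_0^3\big)
\]
is a supermartingale starting at $1$. By Lemma~\ref{lem:facts}(ii), outside an event of probability $e^{-\ell_m}$, the $m$-th expression in the definition of $\Omega_n(v_n)$ bounds $-N_n/n$ for all $n$. Since $\sum_{k\ge2}1/(k\log^2k)<3$, these probabilities sum to less than $\delta/(2q)$. By the Borel--Cantelli lemma, almost surely only finitely many $m$ fail. The minimizing $m$ tends to infinity with $n$, because $\lambda_m^2K_0^3\le\Omega_n(v_n)\to0$.
\end{proof}

Let $M_n=\sum_{i\le n}(X_i-V(\vartheta_{b(i)}))$, which is a martingale by Lemma~\ref{lem:moment}(i), and write $\Omega_{j,n}=\Omega_n(v_{j,n})$. We call iteration $n$ \emph{accurate} if the following hold for all $\theta\in\Theta$:
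\begin{itemize}
\item[(a)] $|\widehat V_{j,n}(\theta)-V_j(\theta)|$ and $\|\nabla\widehat V_{j,n}(\theta)-\nabla V_j(\theta)\|$ for $0\le j\le q$, and $|\frac1n\sum_{i\le n}c_{j,i}|$ for $j\in[q]$, are at most $\epsilon_n$;
\item[(b)] $\Omega_{j,n}+M_{j,n}/n\ge0$ for $j\in[q]$;
\item[(c)] $0\le U_{j,n}(\theta)-V_j(\theta)-\Omega_{j,n}-M_{j,n}/n\le2\rho_n(\theta)$ for $j\in[q]$.
\end{itemize}

\begin{proposition}[Accuracy of the estimates]\label{prop:acc}
There is an event $\mathcal E$ of probability at least $1-\delta$ on which all iterations are accurate. Almost surely, all large iterations are accurate. At an accurate iteration, $V_j\le U_{j,n}$ on $\Theta$. If also $\epsilon_n\le1$, then $U_{j,n}\le V_j+K\epsilon_n$ and $\|\nabla U_{j,n}-\nabla V_j\|\le2\epsilon_n$ on $\Theta$.
\end{proposition}
\begin{proof}
For (a) we use chaining. Fix $j$ and set $c_{0,i}=0$. The vector $(w^i(\theta)G_j,\nabla w^i(\theta)G_j,c_{j,i})$ has norm at most $K_0$, is $K_0$-Lipschitz in $\theta$, and has conditional mean $(V_j(\theta),\nabla V_j(\theta),0)$. Let $Z_n(\theta)$ be the sum of its first $n$ centered values.

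Let $R=\sqrt C$ and $\mathcal N_0=\{0\}$. For $m\ge1$, let $\mathcal N_m$ be an $R2^{-m}$-net of $\Theta$ with at most $(1+2^{m+1})^d\le e^{2dm}$ points. Link each $z\in\mathcal N_m$ to a nearest $z'\in\mathcal N_{m-1}$. Fix $b$ and put $N=2^{b+1}$. By Lemma~\ref{lem:facts}(i), the bounds
\[
\|Z_n(0)\|\le2K_0\sqrt{2Nx_b},\qquad\|Z_n(z)-Z_n(z')\|\le2K_0R2^{1-m}\sqrt{2N(x_b+3dm)}
\]
hold for all $n\le N$ and all links, except with probability $\sum_{m\ge0}2e^{-x_b-dm}\le4e^{-x_b}$. By concavity, $\sum_{m\ge1}2^{-m}\sqrt{x_b+3dm}\le\sqrt{x_b+6d}$. Summing along links and using continuity, we obtain
\[
\sup_\Theta\|Z_n\|\le2K_0(1+2R)\sqrt{2N(x_b+6d)}\le n\epsilon_n\qquad\text{for }2^b\le n<2^{b+1}.
\]
The failure probabilities sum over $j$ and $b$ to at most $\delta/2$. So (a) holds for all $n$ with probability at least $1-\delta/2$, and for all large $n$ almost surely. Lemma~\ref{lem:margin}(ii) gives the same two statements for (b).

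For (c), fix $j\in[q]$ and let $S_n(\theta)=n(\widehat V_{j,n}(\theta)-V_j(\theta))$, with $S_0=0$. Grouping the episodes by anchor and summing by parts,
\[
M_{j,n}+\sum_{i\le n}c_{j,i}=S_n(\vartheta_b)-\sum_{k=1}^b\big(S_{2^k-1}(\vartheta_k)-S_{2^k-1}(\vartheta_{k-1})\big).
\]
By~\eqref{eq:U}, the quantity $U_{j,n}(\theta)-V_j(\theta)-\Omega_{j,n}-M_{j,n}/n-\rho_n(\theta)$ therefore equals
\begin{equation}\label{eq:abel}
\frac1n\Big[S_n(\theta)-S_n(\vartheta_b)+\sum_{k=1}^b\big(S_{2^k-1}(\vartheta_k)-S_{2^k-1}(\vartheta_{k-1})\big)\Big].
\end{equation}
If (a) holds at time $i$, then $S_i$ is $i\epsilon_i$-Lipschitz. For $i=2^k-1$ with $k\le b$, we have $i\epsilon_i\le\sqrt{in}\,\epsilon_n\le2^{(k-b)/2}n\epsilon_n$. So if (a) holds at all times, \eqref{eq:abel} is at most $\rho_n(\theta)-\epsilon_n^2$ in absolute value. If (a) fails at finitely many times, the corresponding terms add $O(1/n)$, which is eventually below $\epsilon_n^2$. This proves both statements for (c).

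Finally, (b) and (c) give $V_j\le U_{j,n}$. The other bounds follow from~\eqref{eq:U}, (a), Lemma~\ref{lem:margin}(i), and $\rho_n\le K\epsilon_n$.
\end{proof}

\subsection{Safety Guarantees}

\begin{theorem}[Lifelong safety]\label{th:safety}
For any admissible choices in Algorithm~\ref{alg}, the following hold for all $n$ on the event $\mathcal E$, which has probability at least $1-\delta$:
\begin{enumerate}
\item if $\theta_n$ is safe, so is $\theta_{n+1}$;
\item every iterate and every executed parameter is either safe or equal to $\theta_1$.
\end{enumerate}
In particular, if $\theta_1$ is safe, then with probability at least $1-\delta$ no unsafe policy is ever proposed or executed.
\end{theorem}
\begin{proof}
On $\mathcal E$, a point of $\Theta$ at which all $U_{j,n}$ are nonpositive is safe. This covers the output of a successful inner loop and every atom of a design other than the current iterate. If the loop fails and $\theta_n$ is safe, then $\widehat V_{j,n}(\theta_n)\le\epsilon_n$ for $j\in[q]$, so $\theta_{n+1}=\theta_n$. This proves (i). After a failure we always have $\theta_{n+1}\in\{\theta_n,\theta_1\}$, so (ii) follows by induction.
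\end{proof}

\subsection{Convergence Guarantees}\label{sec:conv}

\begin{theorem}[Almost sure convergence of the last iterate]\label{th:conv}
Let Assumption~\ref{as:cq} also hold. There are $\epsilon_*,K>0$, independent of $\delta$, such that for any admissible choices in Algorithm~\ref{alg}:
\begin{enumerate}
\item on $\mathcal E$, for every $n\ge2$ with $\epsilon_n\le\epsilon_*$, the inner loop succeeds within $K\epsilon_n^{-2}$ steps, and
\begin{equation}\label{eq:main}
\theta_{n+1}\in\Cc,\qquad\res(\theta_{n+1},u^{n+1})\le K\epsilon_n;
\end{equation}
\item almost surely, the same holds for all large $n$, and all but finitely many executed parameters are safe. In particular, $\res(\theta_n,u^n)=O(r_n)$ and $\theta_n$ converges to the set of KKT points;
\item if this set is finite, $\theta_n$ converges almost surely to one of its points.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) and (ii): Suppose that iterations $n-1$ and $n$ are accurate. The three possible outcomes of iteration $n-1$ give $\max_{j\in[q]}V_j(\theta_n)\le0$, $2\epsilon_{n-1}$, and $\bar v$, respectively. Since $\epsilon_{n-1}\le\sqrt2\epsilon_n$, this maximum is at most $\bar v+3\epsilon_n$. By Proposition~\ref{prop:acc}, the hypotheses of Proposition~\ref{prop:term} hold with $\epsilon=\epsilon_n$ and a constant $K_1$, provided $\epsilon_n$ is small. Decrease $\epsilon_*$ so that $K\epsilon^{-2}\le\epsilon^{-3}$ for $\epsilon\le\epsilon_*$. Then the loop succeeds, and~\eqref{eq:main} follows from~\eqref{eq:resD} and $V_j\le U_{j,n}$. The atoms of $\mu_{n+1}$ are then safe too. Proposition~\ref{prop:acc} supplies the accuracy in both (i) and (ii). As $\|u^n\|_1\le\bar u$ for large $n$, every limit point of $\theta_n$ is a KKT point.

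(iii): Let $3\varrho>0$ be smaller than the distance between any two KKT points, and let $\bar\theta_n$ be the KKT point nearest to $\theta_n$. Suppose that $\bar\theta_{n+1}\ne\bar\theta_n$ with $n$ large. Then either some inner step has length at least $\varrho$, or some nonterminal $z_i$ satisfies $\varrho\le\|z_i-\bar\theta_n\|\le2\varrho$.

In the first case, $D_i\ge\varrho^2/h^2$. In the second, $z_i$ is at distance at least $\varrho$ from all KKT points, and $V_j(z_i)\le E_0\le K\epsilon_n$ because $\theta_n$ is safe. By compactness, $\res(z_i,u^{(i)})\ge1/K$ for large $n$, so $D_i\ge1/K$ by~\eqref{eq:resD}. In both cases, Lemma~\ref{lem:flow}(iii) gives $V_0(\bar\theta_{n+1})\le V_0(\bar\theta_n)-1/K+o(1)$. This can happen only finitely often.
\end{proof}

Solving $K\epsilon_n\le\epsilon$ gives the number of episodes stated in the Introduction. Part (i) also bounds the time needed to recover from an unsafe initial policy. We now sharpen the order $r_n$ to a constant.

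\begin{theorem}[Almost sure rate]\label{th:rate}
Let Assumption~\ref{as:cq} also hold, and use the exploratory rule. Almost surely, if $\theta_n$ converges to a regular KKT point $\theta^*$, then
\[
\limsup_{n\to\infty}\frac{|V_0(\theta_n)-V_0(\theta^*)|}{r_n}\le\Gamma^*.
\]
With the passive rule, the same holds with $\Gp$ in place of $\Gamma^*$.
\end{theorem}
\begin{proof}
We work on the intersection of the probability-one events above. By Theorem~\ref{th:conv} and LICQ, $u^n\to u^*$. Also $\vartheta_b\to\theta^*$.

\emph{Step 1: the selected pairs are asymptotically optimal.} Put $J_n=J(\theta^*,\mu_n,f_n)$, and consider first the exploratory rule. A design $\mu^l$ with strictly feasible atoms is admissible for all large $n$, by Proposition~\ref{prop:acc}. The function $J$ is Lipschitz in $(\theta,\mu)$ uniformly in $f$. So~\eqref{eq:rule} and Lemma~\ref{lem:moment}(ii) give, for each such $l$ and each $l'$,
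\[
\limsup\Gamma(u^*,J_n)\le\Gamma\big(u^*,J(\theta^*,\mu^l,f^{l'})\big).
\]
By MFCQ, strictly feasible points are dense in $\Cc$, so these designs are dense among the designs on $\Cc$. The critics approximate $Q$ in $L^2$, and $u_j^*V_j(\theta^*)=0$. By Lemma~\ref{lem:moment}(i), the infimum of the right side is therefore $\Gamma^*$.

For large $n$, the design $\mu_n$ is supported on $\Cc$, and $J_n\succeq\Sigma(\theta^*,\mu_n)$. Thus
\[
\Gamma^*\le\Gamma(u^*,\Sigma(\theta^*,\mu_n))\le\Gamma(u^*,J_n)\to\Gamma^*.
\]
Every limit point of $\mu_n$ is then a minimizer in~\eqref{eq:constants}. By Lemma~\ref{lem:moment}(iii), each term of $\Gamma(u^*,\Sigma(\theta^*,\mu_n))$ converges. The terms of $\Gamma(u^*,J_n)$ dominate them one by one and their sum has the same limit, so they converge too. Hence
\begin{equation}\label{eq:terms}
\sum_{j=1}^q\lim u_j^*\sqrt{(J_n)_{jj}}+\lim\sqrt{u^{*\top}J_nu^*}=\Gamma^*.
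\end{equation}
Under the passive rule, $\mu_n=\theta_n\to\theta^*$. Comparison with the pairs $(\theta_n,f^{l'})$ then gives~\eqref{eq:terms} with $\Gp$ in the same way.

\emph{Step 2: margins and fluctuations.} We have $\E[X_nX_n^\top|\mathcal F_{n-1}]=J_n+o(1)$. By Lemma~\ref{lem:facts}(iii), $\frac1n\sum_{i\le n}(X_iX_i^\top-J_i)\to0$. Lemma~\ref{lem:margin}(i) then gives
\begin{equation}\label{eq:margins}
\limsup\Omega_{j,n}/r_n\le\limsup\sqrt{(J_n)_{jj}}.
\end{equation}
Apply Lemma~\ref{lem:margin} to $Y_n=-y^\top X_n$ for every rational $y$ with $\|y\|_1\le1$. By homogeneity we obtain, for all rational $y$,
\begin{equation}\label{eq:lil}
\limsup\frac{y^\top M_n}{nr_n}\le\limsup\sqrt{y^\top J_ny}.
\end{equation}
In particular $\|M_n\|=O(nr_n)$. So~\eqref{eq:lil} extends by continuity to all $y$, including $y=u^*$.

\emph{Step 3: expansion of the gap.} Write $\theta=\theta_{n+1}$ and $u=u^{n+1}$, and let $F_j$ be the surrogates at iteration $n$. By Propositions~\ref{prop:term} and~\ref{prop:acc}, $u_j|F_j(\theta)|\le K\epsilon_n^2$ and $|F_j(\theta)-V_j(\theta)|\le K\epsilon_n$. Therefore
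\[
\sqrt{u_j}\,|V_j(\theta)|\le\sqrt{u_j|F_j(\theta)|}\sqrt{|F_j(\theta)|}+K\epsilon_n\le K\epsilon_n.
\]
With~\eqref{eq:main}, this gives $\|\nabla\Phi(\theta,\sqrt u)\|\le K\epsilon_n$. By~\eqref{eq:loj}, $\Phi(\theta,\sqrt u)-V_0(\theta^*)=o(r_n)$. Using $u_j|F_j(\theta)|\le K\epsilon_n^2$ again, including for $j=q+1$,
\[
V_0(\theta)-V_0(\theta^*)=-\sum_{j=1}^{q+1}u_jV_j(\theta)+o(r_n)=\sum_{j=1}^qu_j\big(U_{j,n}(\theta)-V_j(\theta)\big)+o(r_n).
\]
Since the iterates converge, $\rho_n(\theta_{n+1})=o(\epsilon_n)$. Property (c) and $u\to u^*$ now give
\[
V_0(\theta_{n+1})-V_0(\theta^*)=\sum_{j=1}^qu_j^*\Omega_{j,n}+\frac{u^{*\top}M_n}n+o(r_n).
\]
The right side is at least $-o(r_n)$ by (b). The upper bound follows from~\eqref{eq:terms}, \eqref{eq:margins}, and~\eqref{eq:lil}.
\end{proof}

The last display explains the form of~\eqref{eq:Gamma}. The first $q$ terms pay for the margin that each constraint needs separately. The last term pays for the largest excursions of the estimates in the direction of the multiplier.

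\subsection{Optimality of the Rate}

We now consider an arbitrary learner and use only Assumption~\ref{as:smooth}. A learner may happen to be tuned to a particular model, so the lower bound has to allow a null set of exceptions.

Given a model and a measurable function $\phi$ of histories with $|\phi|\le1$, define the tilted kernels
\[
P_t^\omega(ds_{t+1}|\tau_t,a_t)\propto e^{\omega\phi(\tau_{t+1})}P_t(ds_{t+1}|\tau_t,a_t),\qquad\omega\in\mathbb R,\quad-1\le t\le T.
\]
The log-likelihood ratio $\Lambda(\omega,\tau)$ of an episode with respect to $\omega=0$ does not depend on the policy. Its first three derivatives in $\omega$ are bounded by $8(T+2)$, and its score is
\[
S=\partial_\omega\Lambda=\sum_{t=-1}^T\big(\phi(\tau_{t+1})-\E^\omega[\phi(\tau_{t+1})|\tau_t,a_t]\big).
\]
For $y\in\mathbb R^q$, put
\[
F^\omega(\theta)=y^\top V^\omega(\theta),\qquad g^\omega(\theta)=\partial_\omega F^\omega(\theta)=\E^\omega_\theta[y^\top G\,S],\qquad I^\omega(\mu)=\E_\mu^\omega[S^2]=-\E_\mu^\omega[\partial^2_\omega\Lambda].
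\]
The first two derivatives of $F^\omega$ in $\omega$ are uniformly bounded, $g^\omega$ is continuous in $\theta$, and $I^\omega$ is continuous in $\mu$. Write $\hat\theta_k=\theta_{2^k}$ and $\hat r_k=r_{2^k}$. Let $\hat\mu_k$ be the empirical distribution of the parameters executed up to episode $2^k$.

\begin{lemma}[Distance to an eventual upper bound]\label{lem:lower}
Fix a learner, $\phi$, $y$, reals $x$ and $\bar F$, and $\eta\in(0,1)$. For Lebesgue-almost every $\omega$, the following holds $\Pb^\omega$-almost surely. If $F^\omega(\hat\theta_k)\le\bar F\hat r_k$ for all large $k$, then the set of $k$ satisfying both
\begin{equation}\label{eq:bad}
x^2I^\omega(\hat\mu_k)\le1-\eta\qquad\text{and}\qquad F^\omega(\hat\theta_k)/\hat r_k+xg^\omega(\hat\theta_k)\ge\bar F+\eta
\end{equation}
has density zero.
\end{lemma}
\begin{proof}
Let $\omega_k=x\hat r_k$ and $L_k(\omega)=\sum_{n\le2^k}\big(\Lambda(\omega+\omega_k,\tau^n)-\Lambda(\omega,\tau^n)\big)$. Fix $m\ge2$. Let $A_k(\omega)\in\mathcal F_{2^k}$ be the event that
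\begin{itemize}
\item $F^\omega(\hat\theta_l)\le\bar F\hat r_l$ for $m\le l\le k$,
\item the second inequality in~\eqref{eq:bad} holds, and
\item $L_k(\omega)\ge-(1-\eta/2)\log k$.
\end{itemize}

We first show that, for fixed $\omega'$, only boundedly many of the events $A_k(\omega'-\omega_k)$ can occur together. By Taylor's theorem, there is $k_0\ge m$ such that, for $k\ge k_0$, we have $|\omega_k|\le1$ and the event $A_k(\omega'-\omega_k)$ implies
\[
F^{\omega'}(\hat\theta_k)\ge(\bar F+\eta)\hat r_k-K\omega_k^2>(\bar F+\eta/2)\hat r_k.
\]
The ratio $\hat r_k/\hat r_l$ tends to zero uniformly as $k-l\to\infty$. So there is $k_1$ such that the same event also implies
\[
F^{\omega'}(\hat\theta_l)\le\bar F\hat r_l+K|\omega_k|\le(\bar F+\eta/2)\hat r_l\qquad\text{for }m\le l\le k-k_1.
\]
Hence two of these events are disjoint when their indices are at least $k_0$ and differ by at least $k_1$. It follows that $\sum_{k\ge k_0}\Pb^{\omega'}(A_k(\omega'-\omega_k))\le k_1$.

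The likelihood ratio of $\Pb^{\omega+\omega_k}$ to $\Pb^\omega$ on $\mathcal F_{2^k}$ is $e^{L_k(\omega)}$, because the learner's choices cancel. Thus $\Pb^{\omega+\omega_k}(A_k(\omega))\ge k^{-1}\Pb^\omega(A_k(\omega))$. Integrating over $\omega$ and shifting the variable, for every $R>0$,
\[
\int_{-R}^R\sum_{k\ge k_0}\frac{\Pb^\omega(A_k(\omega))}k\,d\omega\le\int_{-R-1}^{R+1}\sum_{k\ge k_0}\Pb^{\omega'}(A_k(\omega'-\omega_k))\,d\omega'\le k_1(2R+2).
\]
By Lemma~\ref{lem:facts}(iv), for almost every $\omega$ and almost surely, the set of $k$ for which $A_k(\omega)$ occurs has density zero. This holds simultaneously for all $m$.

It remains to check the condition on $L_k$. We have $2^{k-1}\omega_k^2=x^2\log k+O(1)$ and $2^k|\omega_k|^3\to0$. By Taylor's theorem and Lemma~\ref{lem:facts}(iii), almost surely
\[
L_k(\omega)=\omega_k\sum_{n\le2^k}S(\tau^n)-\big(x^2I^\omega(\hat\mu_k)+o(1)\big)\log k.
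\]
By Lemma~\ref{lem:facts}(i), the first term is below $-\frac\eta4\log k$ with probability at most $2k^{-\varsigma}$, for some $\varsigma>0$ and all large $k$. By Lemma~\ref{lem:facts}(iv), almost surely this happens only on a set of density zero. Outside that set, for large $k$, the first inequality in~\eqref{eq:bad} implies the condition on $L_k$. Under the hypothesis of the lemma, and for a suitable $m$, \eqref{eq:bad} then implies $A_k(\omega)$.
\end{proof}

\begin{theorem}[Lower bound for every safe learner]\label{th:lower}
Let Assumption~\ref{as:smooth} hold, and fix a model $\mathcal M$ and $\varrho>0$. There is a probability distribution $\Pi$ on models with the same rewards, whose kernels have densities in $[e^{-2\varrho},e^{2\varrho}]$ with respect to those of $\mathcal M$, with the following property. For every learner and $\Pi$-almost every model, almost surely, if $\theta_n$ and $\theta_n'$ are safe for all large $n$ and $\theta_n$ converges to a KKT point $\theta^*$ satisfying LICQ, then:
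\begin{enumerate}
\item $\limsup\res(\theta_n,u^n)/r_n\ge\Gamma^*$ for every sequence $u^n\ge0$;
\item $\limsup(V_0(\theta_n)-V_0(\theta^*))/r_n\ge\Gamma^*$ if $\theta^*$ is a local minimizer.
\end{enumerate}
Here all quantities refer to the sampled model. For passive learners, both bounds hold with $\Gp$ in place of $\Gamma^*$, and if $\mathcal M$ is Markov, then $\Pi$ can be chosen to be concentrated on Markov models.
\end{theorem}
\begin{proof}
Let $\phi^1,\phi^2,\dots$ be a dense list of functions of histories with values in $[-1,1]$, as in Lemma~\ref{lem:facts}(v). Let $\Pi$ be the law of the tilt of $\mathcal M$ by $\sum_l\omega^l\phi^l$, where the $\omega^l$ are independent and uniform on $[-\varrho2^{-l},\varrho2^{-l}]$. Fixing all coordinates except $\omega^l$ leaves a family of the form studied in Lemma~\ref{lem:lower}. By Fubini's theorem, for $\Pi$-almost every model, the conclusion of that lemma holds almost surely for all $\phi^l$ and all rational $y,x,\bar F,\eta$. Fix such a model and such a run satisfying the hypotheses, and drop the superscript $\omega$.

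\emph{Step 1: a limiting design.} There is a design $\mu^\circ$ such that, for each of its neighborhoods, the set of $k$ with $\hat\mu_k$ in that neighborhood does not have density zero. Otherwise compactness would cover all large integers by finitely many sets of density zero. As $\Cc$ is closed and the executed parameters are eventually safe, $\mu^\circ(\Cc)=1$. For a passive learner, $\mu^\circ=\theta^*$. Put $\Sigma=\Sigma(\theta^*,\mu^\circ)$ and $\sigma_y=\sqrt{y^\top\Sigma y}$.

\emph{Step 2: the least favorable tilt.} Let $y$ and $\bar F$ be rational, suppose that $y^\top V(\theta_n)\le\bar Fr_n$ for all large $n$, and let $\eta'>0$. We claim that
\begin{equation}\label{eq:claim}
y^\top V(\hat\theta_k)/\hat r_k\le\bar F-\sigma_y+\eta'
\end{equation}
for all $k$ with $\hat\mu_k$ in some neighborhood of $\mu^\circ$, except on a set of density zero.

This is clear if $\sigma_y=0$. Otherwise consider $\phi(\tau_{t+1})=w_t(\theta^*,\mu^\circ)\,y^\top\Psi_t/K$, with $\Psi_t$ taken at $\theta^*$ and $K$ large enough that $|\phi|\le1$. Its score is $S=\sum_tw_ty^\top\Psi_t/K$. By~\eqref{eq:Sigma} and the orthogonality of martingale differences,
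\[
g(\theta^*)=\sigma_y^2/K,\qquad I(\mu^\circ)=\sigma_y^2/K^2,
\]
so $g(\theta^*)/\sqrt{I(\mu^\circ)}=\sigma_y$. Both $g(\theta^*)$ and $I(\mu^\circ)$ are continuous in $\phi$ for the $L^2$ norm under $\Pb_{\theta^*}$, since the weights are bounded above and below. Hence there are $\phi^l$ and a rational $x$ with $x^2I(\mu^\circ)<1$ and $xg(\theta^*)>\sigma_y-\eta'/2$. Take a positive rational $\eta<\min\{\eta'/2,1-x^2I(\mu^\circ)\}$. The first inequality in~\eqref{eq:bad} holds whenever $\hat\mu_k$ is near $\mu^\circ$. So the second fails for these $k$, outside a set of density zero. Since $g(\hat\theta_k)\to g(\theta^*)$, this proves~\eqref{eq:claim}.

For a passive learner and a Markov model, $w_t=1$ and $\Psi_t$ depends only on $(t,s_t,a_t,s_{t+1})$. It then suffices to list functions of these variables, and the tilted models are Markov.

\emph{Step 3: the weighted slack.} We show that
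\begin{equation}\label{eq:slack}
\limsup\frac1{r_n}\sum_{j=1}^qu_j^*|V_j(\theta_n)|\ge\Gamma(u^*,\Sigma).
\end{equation}
Suppose that the left side is finite, and let $\bar F$ be a larger rational. Let $y$ be rational with $0\le y_j\le u_j^*$. Apply Step 2 to each coordinate vector with the bound $0$, which is valid by safety, and to $-y$ with the bound $\bar F$. By Step 1, some $k$ satisfies all $q+1$ instances of~\eqref{eq:claim}. For this $k$,
\[
\sum_{j=1}^qy_j\big(\sqrt{\Sigma_{jj}}-\eta'\big)\le-y^\top V(\hat\theta_k)/\hat r_k\le\bar F-\sigma_y+\eta'.
\]
Letting $\eta'\to0$ and $y\to u^*$ gives $\bar F\ge\Gamma(u^*,\Sigma)$, which proves~\eqref{eq:slack}. Its right side is at least $\Gamma^*$, and equals $\Gp$ for a passive learner.

\emph{Step 4: residual and gap.} For (i), we may assume that $\res(\theta_n,u^n)=O(r_n)$. Then the multipliers of the constraints inactive at $\theta^*$ tend to zero, and LICQ gives $u^n\to u^*$. So $\res(\theta_n,u^n)\ge(1-o(1))\sum_ju_j^*|V_j(\theta_n)|$, and~\eqref{eq:slack} applies.

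For (ii), LICQ lets us complete the active constraint functions to $C^1$ coordinates near $\theta^*$. For safe $\theta$ near $\theta^*$, let $\tilde\theta$ be obtained by setting to zero the coordinates $V_j$ with $u_j^*>0$. Then $\tilde\theta$ is safe, and $\|\theta-\tilde\theta\|\le K\sum_ju_j^*|V_j(\theta)|$. Let $\mathcal L=V_0+\sum_ju_j^*V_j$. Since $\nabla\mathcal L(\theta^*)=0$, we have $\mathcal L(\theta)-\mathcal L(\tilde\theta)=o(\|\theta-\tilde\theta\|)$ as $\theta\to\theta^*$. Also $\mathcal L(\tilde\theta)=V_0(\tilde\theta)\ge V_0(\theta^*)$ by local minimality. Therefore
\[
V_0(\theta)=\mathcal L(\theta)+\sum_ju_j^*|V_j(\theta)|\ge V_0(\theta^*)+(1-o(1))\sum_ju_j^*|V_j(\theta)|,
\]
and~\eqref{eq:slack} applies again.
\end{proof}

\begin{remark}[The bounds match]\rm
The uniform Slater property in the proof of Proposition~\ref{prop:term} is stable under small $C^1$ perturbations. So if $\mathcal M$ satisfies Assumption~\ref{as:cq} and $\varrho$ is small, every model drawn from $\Pi$ satisfies it. By Theorem~\ref{th:conv}(ii), Algorithm~\ref{alg} is then eventually safe almost surely. Theorems~\ref{th:rate} and~\ref{th:lower} thus give, for $\Pi$-almost every model and almost surely on convergence to a regular local minimizer,
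\[
\limsup_{n\to\infty}\sqrt{\frac n{2\log\log n}}\,\big(V_0(\theta_n)-V_0(\theta^*)\big)=\Gamma^*
\]
under the exploratory rule. Any learner that converges to the same point with a smaller upper limit proposes or executes unsafe policies infinitely often.
\end{remark}

\begin{remark}[Scope]\label{rem:scope}\rm
The upper bounds hold for every model satisfying the assumptions, including the Markov models of~\cite{MMC}. The constant $\Gp$ is optimal for passive learners already within the Markov class. The constant $\Gamma^*$ is optimal when the kernels may depend on the history, or equivalently when the state records it. An exploratory learner that knows the model to be Markov, or any learner that knows the kernels to be time-invariant, may achieve a smaller constant. We do not determine it.
\end{remark}

\section{Example}

We compute the constants in a small problem where safe exploration helps. Let $T=0$ and $q=1$, with a single initial state. The action is a pair $(a,a')\in\{0,1\}^2$, and the next state $s'\in\{0,1\}$ is a fair coin. For $\varkappa\in(0,1/4)$, let
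\[
R_0=a-3a',\qquad R_1=as'-a'+\tfrac18-\varkappa.
\]
Thus $a$ earns reward at a random cost, while $a'$ lowers the cost at a loss of reward. Under $\pi_\theta$, the two components are independent, with means
\[
A=\frac1{1+e^{-\theta^{(1)}}},\qquad A'=\tfrac18+\tfrac12\sin^2\theta^{(2)}.
\]
Then $V_1=A/2-(A'-\frac18)-\varkappa$ and $V_0=-2V_1+(A'-\frac18)+\frac38-2\varkappa$. For large $C$, the point $\theta^*$ with $A=2\varkappa$ and $\theta^{(2)}=0$ is a global minimizer in the interior of $\Theta$. It is regular, with $u_1^*=2$. Since $\nabla V_1$ never vanishes, Sard's theorem gives MFCQ on $\Cc$ for almost every $C$.

Here $\Psi_{-1}=0$ and $\Psi_0=a(s'-\frac12)$, so $\Sigma(\theta^*,\theta^*)=\varkappa/2$ and $\Gp=\sqrt{8\varkappa}$. The parameter $\theta'=(0,\pi/4)$ has $A=\frac12$ and $A'=\frac38$. It is safe, since $V_1(\theta')=-\varkappa$, and
\[
\Sigma(\theta^*,\theta')=\frac14\cdot\frac{(2\varkappa)^2}{1/2}\Big(\frac{(1/8)^2}{3/8}+\frac{(7/8)^2}{5/8}\Big)=\frac{38}{15}\varkappa^2.
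\]
Hence $\Gamma^*\le4\sqrt{38/15}\,\varkappa<7\varkappa$, and $\Gp/\Gamma^*\to\infty$ as $\varkappa\to0$. The optimal policy rarely takes the risky action and so learns slowly about its cost. The policy $\pi_{\theta'}$ takes it often and stays safe by giving up reward.

\section{Conclusions}

Running the discretized RSGF on off-policy upper confidence bounds gives an algorithm that is safe over an infinite run with prescribed probability and converges almost surely at the rate $\sqrt{\log\log n/n}$, using one episode per iteration. At regular local minimizers, its constant is the best possible for almost every model, both with and without safe exploration. The result concerns the number of episodes. The algorithm stores all past data, its finite-time constants are large, and the lists in~\eqref{eq:rule} serve to prove attainability rather than to give a practical method. Natural next steps are efficient rules for the design and the critic, and the optimal exploratory constant for models known to be Markov.

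\appendix

\begin{lemma}[Standard facts]\label{lem:facts}
\begin{enumerate}
\item \cite[Thm.~3.5]{Pin} If $Z_n$ is a martingale in a Euclidean space, with $Z_0=0$ and increments of norm at most $D$, then $\Pb(\max_{n\le N}\|Z_n\|\ge D\sqrt{2Nx})\le2e^{-x}$ for $x>0$.
\item \cite{Vil} A nonnegative supermartingale starting at $1$ ever reaches $e^\ell$ with probability at most $e^{-\ell}$.
\item A martingale $Z_n$ with uniformly bounded increments satisfies $Z_n/n\to0$ almost surely.
\item If events $A_k$ satisfy $\sum_k\Pb(A_k)/k<\infty$, then almost surely the set of $k$ for which $A_k$ occurs has density zero.
\item On a standard Borel space, there is a countable list of measurable functions with values in a given cube $[-D,D]^q$ such that, for every finite measure, each measurable function with values in that cube is an $L^2$ limit of members of the list.
\end{enumerate}
\end{lemma}

Part (iii) follows from (i) and the Borel--Cantelli lemma. Part (iv) is Kronecker's lemma applied to the almost surely finite sum $\sum_k\mathbf 1_{A_k}/k$. For (v), take the simple functions with rational values on a countable algebra that generates the Borel sets.

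\end{document}
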